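# The Worst-Case Price of a Rank Constraint in Multiple Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced-rank multiple quantile regression has been analyzed under the assumption that the slope matrix really has low rank. We ask how much check loss the constraint can cost without that assumption. Our upper bounds hold for every data set and every distribution with finite first moments, in any dimension. If the extreme quantile levels have odds ratio $R$, some fit of rank at most $r$ is within a factor $\cosh^2\{\operatorname{arcosh}(\sqrt R)/(2r)\}$ of the unconstrained minimum at every level. For each $r$ and $R$, there are levels and data for which no such fit does better. For the levels $k/(K+1)$ and $r\ge2$, the constraint raises the total check loss by a fraction of at most $8/\{9(r-1)^2\}$, and the constant $8/9$ cannot be lowered. We find the worst case exactly when $r\ge5K/9$, and show that the sharp constant for large $r$ becomes $\pi^2/12$ when $K\to\infty$ first. The population version of the reduced-rank GMM estimator has no such guarantee.

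*Key words and phrases:* Check function; Composite quantile regression; Low-rank approximation; Model misspecification; Reduced-rank regression.

## 1. Introduction

Linear quantile regression (Koenker and Bassett; 1978) assigns a separate slope vector to each quantile level, and several methods reduce variance by tying these vectors together. Composite quantile regression (Zou and Yuan; 2008) makes them equal, while Jiang et al. (2013) fuse them over neighboring levels. Lian et al. (2019) require only that the matrix $\mathbf B$ of slopes have rank at most $r$. They propose a constrained check-loss estimator and a generalized method of moments estimator (GMMRR), derive their limiting distributions when the constraint is true, and recommend the latter.

We ask what happens when the constraint is false. In ordinary reduced-rank regression, the damage can be arbitrarily large: noiseless responses with a coefficient matrix of rank $r+1$ are fitted perfectly without the constraint and imperfectly with it. Here, however, all columns of $\mathbf B$ describe the same response. We show that this alone bounds the ratio of constrained to unconstrained check loss, and we determine the best bound.

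For example, take the nine deciles, which Lian et al. (2019) use in their numerical work. The worst-case factor that can be guaranteed simultaneously at all nine levels is exactly $5$ for rank one, $(1+\sqrt5)/2$ for rank two, and $5/4$ for rank three. For the total check loss, which their first estimator minimizes, rank three never costs more than $1/13$ of the unconstrained value. These numbers do not depend on the sample size or the number of covariates, and they do not require the conditional quantiles to be linear.

Our upper bounds start from the familiar fact that the minimized check loss is concave in the level. Giesen et al. (2012) showed that concavely parameterized problems can be approximated to accuracy $\varepsilon$ by order $\varepsilon^{-1/2}$ solutions, and that this order is tight. Magnanti and Stratila (2012) studied multiplicative approximation of a concave function on an interval with endpoint ratio $R$. They obtained the factor $(1+\sqrt R)/2$ from the two end tangents, and left a gap between the orders $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ for the number of pieces. Daskalakis et al. (2016) treat related questions for bi-objective problems. The constant $\pi^2/12$ is familiar from polygons circumscribed about an ellipse (Fejes Tóth; 1953).

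The exponent $2$ in our bounds is therefore what these works would suggest. We add sharp constants, including a closed form for every $r$. We also prove lower bounds against all matrices of rank $r$, whereas the lower bounds above concern a limited number of distinct solutions. The distinction matters, because a matrix of rank two can already have $K$ different columns.

Section 2 defines the price of the constraint and a simple fit that achieves our upper bounds. Section 3 states the results, Section 4 evaluates them for the deciles, and Section 5 discusses their limits. All proofs are in the Supplementary Material at the end.

## 2. Methods

### 2.1 Multiple linear quantile regression

Let $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$ have distribution $P$, which may be the empirical distribution of a data set. Write $\boldsymbol\theta=(a,\boldsymbol\beta)$, $e=Y-a-\mathbf X^{\rm T}\boldsymbol\beta$ and $\rho_\tau(e)=\tau e_++(1-\tau)e_-$. Define
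$$L_\tau(\boldsymbol\theta)=E\rho_\tau(e)=\tau Ee_++(1-\tau)Ee_-,\qquad m(\tau)=\inf_{\boldsymbol\theta}L_\tau(\boldsymbol\theta). \tag{2.1}$$
The loss is convex in $\boldsymbol\theta$ and affine in $\tau$. Hence $m$ is concave and nonnegative on $[0,1]$.

### 2.2 The price of the rank constraint

Fix levels $0<\tau_1<\dots<\tau_K<1$. A *rank-$r$ fit* is a collection $\boldsymbol\theta_k=(a_k,\boldsymbol\beta_k)$, $k=1,\dots,K$, with free intercepts and $\operatorname{rank}(\mathbf B)\le r$, where $\mathbf B=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_K)$. The *levelwise price* and the *total price* are
$$\Pi_r(P)=\inf\max_k\frac{L_{\tau_k}(\boldsymbol\theta_k)}{m(\tau_k)},\qquad \varepsilon_r(P)=\inf\frac{\sum_kL_{\tau_k}(\boldsymbol\theta_k)}{\sum_km(\tau_k)}-1, \tag{2.2}$$
with both infima taken over rank-$r$ fits. For a data set, the second infimum is attained by the check-loss estimator of Lian et al. (2019, equation (2.5)). For the grid $\tau_k=k/(K+1)$, let $\varepsilon_{K,r}$ be the supremum of $\varepsilon_r(P)$ over all $p$ and $P$.

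The GMMRR estimator instead minimizes, over rank-$r$ fits, the sample version of
$$Q=E(\boldsymbol\psi\otimes\mathbf Z)^{\rm T}\{\mathbf V\otimes E(\mathbf Z\mathbf Z^{\rm T})\}^{-1}E(\boldsymbol\psi\otimes\mathbf Z). \tag{2.3}$$
Here $\mathbf Z=(1,\mathbf X^{\rm T})^{\rm T}$, $\psi_k=\tau_k-I(Y\le a_k+\mathbf X^{\rm T}\boldsymbol\beta_k)$ and $V_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$.

### 2.3 Computation

Call a fit *fused* if the levels are divided into at most $r$ blocks of consecutive levels, with one $\boldsymbol\theta$ per block. A fused fit is a rank-$r$ fit. By (2.1), the smallest total loss on a block $C$ is $|C|\,m(\bar\tau_C)$, attained by the regression quantile at the average level $\bar\tau_C$.

On an equally spaced grid there are only $2K-1$ possible averages. The best fused fit is thus found from $2K-1$ ordinary quantile regressions and $O(rK^2)$ steps of dynamic programming.

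## 3. Theoretical Results

### 3.1 Conditions

We assume throughout:

C1. $E|Y|+E\|\mathbf X\|<\infty$.

C2. $Y$ is not almost surely an affine function of $\mathbf X$.

Under C1, the infimum in (2.1) is attained for $0<\tau<1$, because $L_\tau\ge\min(\tau,1-\tau)E|e|$ and the fitted functions form a finite-dimensional subspace of $L^1(P)$. Condition C2 only keeps the denominators in (2.2) positive. If it fails, a rank-one fit has zero loss.

Some of our examples are *one-way layouts*, in which $\mathbf X$ consists of group indicators. The linear quantile model then holds at every level.

### 3.2 The loss at each level

For $0<s<t<1$, put $R=t(1-s)/\{s(1-t)\}$ and
$$\kappa_r(R)=\cosh^2\left\{\frac{\operatorname{arcosh}\sqrt R}{2r}\right\}.$$
Equivalently, $2\kappa_r(R)-1$ is the root in $(1,\infty)$ of $T_r(x)=\sqrt R$, where $T_r$ is the Chebyshev polynomial.

**Theorem 1.** *Let $r\ge1$ and $0<s<t<1$.*

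*(i) For every $P$ and every finite set of levels in $[s,t]$, there is a fused fit with $L_{\tau_k}(\boldsymbol\theta_k)\le\kappa_r(R)\,m(\tau_k)$ for all $k$. Hence $\Pi_r(P)\le\kappa_r(R)$.*

*(ii) There are levels $s=\tau_1<\dots<\tau_{r+1}=t$ and a data set with $p=r+1$ for which $\Pi_r(P)=\kappa_r(R)$.*

*(iii) For all sufficiently large $r$, depending on $s$ and $t$, equality at these levels is also attained by a one-way layout with a binary response.*

**Remark 1.** The proof of (i) uses only the convexity and affinity in (2.1). It therefore applies to any convex class of predictors in which the minima are attained. It also shows that a nonnegative concave function on $[0,\infty)$ can be majorized within a factor $\kappa_r(u/l)$, on any finite subset of $[l,u]\subset(0,\infty)$, by the minimum of $r$ lines. To see this, divide by $1+x$ and put $\tau=x/(1+x)$. The resulting number of lines has the order $\varepsilon^{-1/2}$ of the lower bound of Magnanti and Stratila (2012).

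### 3.3 The total loss

Now let $\tau_k=k/N$, where $N=K+1$. Let $g$ be the piecewise linear function on $[0,N]$ that equals $x(N-x)/2$ at the integers. Let $\omega$ be the piecewise linear function on $[0,\infty)$ through the points $((d^2-1)/24,\,1/d)$, $d=1,3,5,\dots$. Then $g$ is concave, and $\omega$ is convex and decreasing.

**Theorem 2.** *Let $1\le r<K$.*

*(i) If $\varepsilon>0$ satisfies*
$$\sum_{j=1}^{K-1}\omega\{\varepsilon g(j+1/2)\}\le r-1, \tag{3.1}$$
*then, for every $P$, the best fused fit has total loss at most $(1+\varepsilon)\sum_km(\tau_k)$. For $r\ge2$, condition (3.1) holds with $\varepsilon=8/\{9(r-1)^2\}$, so that*
$$\varepsilon_{K,r}\le\frac{8}{9(r-1)^2}.$$

*(ii) A balanced one-way layout with a binary response gives*
$$\varepsilon_{K,r}\ge\frac{6(K-r)}{K(K-1)(K+4)}, \tag{3.2}$$
*and equality holds in (3.2) when $r\ge5K/9$.*

Taking $K=\lceil3r/2\rceil$ in (3.2) shows that $\sup_K\varepsilon_{K,r}=\{8/9+o(1)\}r^{-2}$ as $r\to\infty$. For large $r$, a very fine grid is slightly less demanding.

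**Theorem 3.** *For $r\ge2$, $\limsup_{K\to\infty}\varepsilon_{K,r}\le\pi^2/\{12(r-1)^2\}$. As $r\to\infty$, $\liminf_{K\to\infty}\varepsilon_{K,r}\ge\{\pi^2/12-o(1)\}r^{-2}$.*

**Remark 2.** The upper bounds use fused fits, whereas the lower bounds cover all rank-$r$ fits. Wherever the two meet, the extra freedom of a low-rank matrix is worth nothing in the worst case.

**Remark 3.** Discreteness of the response is not essential. Adding independent noise $\zeta$ to $Y$ changes every $L_\tau(\boldsymbol\theta)$ by at most $E|\zeta|$. With small normal noise, the layouts above have smooth positive conditional densities, remain correctly specified, and have prices arbitrarily close to those stated.

### 3.4 Results on the two estimators

Lian et al. (2019) compute their check-loss estimator by writing $\mathbf B=\mathbf D\mathbf A$ and minimizing alternately over $\mathbf D$ and over $\mathbf A$ and the intercepts. They leave the convergence of this algorithm open. Since no step increases the loss, Theorem 2 gives a global guarantee after a change of initial value.

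**Corollary 1.** *Let $\tau_k=k/(K+1)$ and $r\ge2$, and start the alternating algorithm at the best fused fit. For every data set, each iterate has total check loss at most $1+8/\{9(r-1)^2\}$ times the unconstrained minimum, and hence at most that multiple of the global rank-$r$ minimum.*

The bounds concern the minimization of check loss. They do not carry over to the GMM criterion.

**Proposition 1.** *Fix the levels and $1\le r<K$. There are one-way layouts $P_\delta$, with $p=r+1$ and smooth positive conditional densities, such that*
$$\sum_kL_{\tau_k}(\boldsymbol\theta_k)\Big/\sum_km(\tau_k)\to\infty\quad\text{as }\delta\downarrow0,$$
*uniformly over rank-$r$ fits whose criterion (2.3) is within $\delta$ of its constrained infimum.*

Thus, when the working rank is too small by one, the population GMMRR fit can be arbitrarily bad. By Theorem 1(i), the population check-loss fit stays within the factor $\kappa_r(R)$.

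## 4. Numerical Illustration

For the deciles, $R=81$. When $r=1,2,3$, the extremal levels (S.2) are $\{0.1,0.9\}$, $\{0.1,0.5,0.9\}$ and $\{0.1,0.3,0.7,0.9\}$. They lie on the grid, which gives the three exact values quoted in Section 1. Table 1 is computed from Theorem 1, (3.1) and (3.2).

Table 1: Bounds for the nine deciles. Decimals are rounded upward.

| $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\kappa_r(81)$ | 1.619 | 1.25 | 1.137 | 1.086 | 1.060 |
| Upper bound on $\varepsilon_{9,r}$ | 0.30 | 1/13 | 0.037 | 4/156 | 3/156 |
| Lower bound on $\varepsilon_{9,r}$ | 7/156 | 6/156 | 5/156 | 4/156 | 3/156 |

## 5. Discussion

A small increase in check loss under a rank constraint is not by itself evidence that $\mathbf B$ has low rank, since a moderate rank gives a small increase for all data. The same fact protects a user who cares about check loss and chooses the rank too small.

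The bounds are relative to the residual check loss. They do not control coefficient error, and the price may exceed the loss explained by weak covariates. Theorem 1 concerns the best levelwise fit, which need not be the fit minimizing the total loss.

We have not determined $\varepsilon_{K,r}$ exactly for $r<5K/9$. The examples for Theorem 1(ii) and Theorem 3 need not satisfy the linear quantile model. Under that model, the sharp levelwise constant for small $r$ and the sharp fine-grid constant remain open.

## Supplementary Material

### S1. Proof of Theorem 1(i)

Choose a minimizer $\boldsymbol\theta(\tau)$ of each $L_\tau$. For $s<t$, define
$$d(s,t)=\operatorname{arcosh}\left[\frac{L_s\{\boldsymbol\theta(t)\}\,L_t\{\boldsymbol\theta(s)\}}{m(s)\,m(t)}\right]^{1/2}.$$

**Lemma 1.** *We have $d(s,t)\le\operatorname{arcosh}\sqrt R$. If $t_1<t_2<t_3$, then $d(t_1,t_3)\ge d(t_1,t_2)+d(t_2,t_3)$.*

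*Proof.* By (2.1), $L_t\le(t/s)L_s$ and $L_s\le\{(1-s)/(1-t)\}L_t$. These give the first claim.

For the second, put $c_{ij}=L_{t_i}\{\boldsymbol\theta(t_j)\}/m(t_i)$, so that $c_{ij}\ge1$ and $c_{ii}=1$. Then $c_{ij}=x_i^{\rm T}y_j$, where $x_i=(t_i,1-t_i)^{\rm T}/m(t_i)$ and $y_j=(Ee_+,Ee_-)^{\rm T}$ is evaluated at $\boldsymbol\theta(t_j)$. For $i<j$, let $G_{ij}=-\det(x_i,x_j)>0$ and $H_{ij}=\det(y_i,y_j)$.

The identity $c_{ik}c_{jl}-c_{il}c_{jk}=\det(x_i,x_j)\det(y_k,y_l)$ gives
$$G_{ij}H_{ij}=c_{ij}c_{ji}-1=\sinh^2d(t_i,t_j),$$
so $H_{ij}\ge0$. It also gives
$$c_{13}=c_{12}c_{23}+G_{12}H_{23},\qquad c_{31}=c_{21}c_{32}+G_{23}H_{12}.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{c_{13}c_{31}}\ge\sqrt{c_{12}c_{21}c_{23}c_{32}}+\sqrt{G_{12}H_{12}G_{23}H_{23}}=\cosh\{d(t_1,t_2)+d(t_2,t_3)\}.\qquad\square$$

Put $\sigma=r^{-1}\operatorname{arcosh}\sqrt R$ and $\kappa=\kappa_r(R)=(1+\cosh\sigma)/2$. Say that $\boldsymbol\theta$ *serves* $\tau$ if $L_\tau(\boldsymbol\theta)\le\kappa m(\tau)$. The levels served by a given $\boldsymbol\theta$ form an interval, because $\kappa m(\tau)-L_\tau(\boldsymbol\theta)$ is concave in $\tau$.

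Set $t_0=\tau_1$. Given $t_i$, let $t_{i+1}$ be the first grid level above $t_i$ such that no $\boldsymbol\theta$ serves both $t_i$ and $t_{i+1}$. One $\boldsymbol\theta$ serves all grid levels in $[t_i,t_{i+1})$, or all remaining levels if $t_{i+1}$ does not exist. It therefore suffices to show that $t_r$ does not exist.

Suppose that it does. With $c_{ij}$ defined as in Lemma 1, put $u=c_{i,i+1}-1$ and $v=c_{i+1,i}-1$. Both are positive, since otherwise one minimizer serves both levels. By convexity, the parameter $\{u\boldsymbol\theta(t_i)+v\boldsymbol\theta(t_{i+1})\}/(u+v)$ has loss ratio at most $1+uv/(u+v)$ at both levels. Hence $uv/(u+v)>\kappa-1$, and
$$\cosh d(t_i,t_{i+1})=\sqrt{(1+u)(1+v)}\ge1+\sqrt{uv}\ge1+\frac{2uv}{u+v}>\cosh\sigma.$$
Lemma 1 now gives $\operatorname{arcosh}\sqrt R\ge d(t_0,t_r)>r\sigma$, a contradiction. $\square$

### S2. Tools for the lower bounds

The first tool is a standard trace bound, of the kind used for information storage in finite-dimensional systems (see Frenkel and Weiner; 2015).

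**Lemma 2.** *If $W$ has rank at most $r$ and its columns have $\ell_1$ norm at most one, then $\sum_j\max_k|W_{jk}|\le r$.*

*Proof.* Form a square matrix whose $j$th column is a column of $W$ attaining the $j$th maximum, with its sign chosen to make the diagonal entry nonnegative. This matrix has at most $r$ nonzero eigenvalues, all of modulus at most one. Its trace is the sum in question. $\square$

The second tool turns any finite family of nonnegative lines into a data set.

**Lemma 3.** *Fix the levels, lines $\ell_j(\tau)=\alpha_j\tau+\gamma_j(1-\tau)$ with $\alpha_j,\gamma_j\ge0$ for $j=1,\dots,J$, and $\Lambda>\max_{j,k}\ell_j(\tau_k)$. There is a data set, of size $n$ and with $p=J$, having the following properties at each level $\tau=\tau_k$.*

*(a) For the $j$th unit vector $\mathbf e_j$, $nL_\tau(0,\mathbf e_j)=\ell_j(\tau)$.*

*(b) If $nL_\tau(a,\boldsymbol\beta)\le\Lambda$, then $S=\sum_j\beta_j>0$, and $w=\boldsymbol\beta/S$ satisfies $\sum_j(w_j)_+\ell_j(\tau)\le nL_\tau(a,\boldsymbol\beta)$.*

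*In particular, $nm(\tau_k)=\min_j\ell_j(\tau_k)$.*

*Proof.* Let $\eta=\min(\tau_1,1-\tau_K)$ and $M=2\Lambda/\eta$. Take the following observations $(\mathbf X,Y)$:

- $(-\alpha_j\mathbf e_j,0)$ and $(\gamma_j\mathbf e_j,0)$ for each $j$;
- one observation $(M\mathbf 1,M)$;
- at least $(2J+1)/\eta$ copies of $(\mathbf 0,0)$.

Part (a) is immediate. Since $\rho_\tau$ is $1$-Lipschitz and $\rho_\tau(-a)\ge\eta|a|$, the copies of $(\mathbf 0,0)$ make $a=0$ optimal for every $\boldsymbol\beta$. Hence, with $\lambda=\sum_j(\beta_j)_+\ell_j(\tau)$,
$$nL_\tau(a,\boldsymbol\beta)\ge\lambda+2\Lambda|1-S|.$$
Under the hypothesis of (b), $S\ge1/2$ and $\lambda\le\Lambda$. Thus $\lambda/S=\lambda+(1-S)\lambda/S\le\lambda+2\Lambda|1-S|$, which is (b). The last claim follows because $\sum_j(w_j)_+\ge1$. $\square$

The third tool is a one-way layout. Let $0=u_0<\tau_1<u_1<\dots<u_{K-1}<\tau_K<u_K=1$. Group $j=0,\dots,K$ has probability proportional to $\mu_j>0$. In that group, $Y=0$ with probability $u_j$ and $Y=1$ otherwise. The covariates indicate groups $0,\dots,K-1$. We multiply all losses by $\sum_j\mu_j$, which does not affect ratios.

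The $\tau_k$-quantile of group $j$ is $I(j<k)$. Write the fitted value as $q_{jk}=I(j<k)+E_{jk}$. As a function of $q_{jk}$, the loss in group $j$ has slopes $-\tau_k$, $u_j-\tau_k$ and $1-\tau_k$ on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. Therefore
$$\begin{aligned}m(\tau_k)&=\sum_j\mu_j\{\min(\tau_k,u_j)-\tau_ku_j\},\\ L_{\tau_k}(\boldsymbol\theta_k)-m(\tau_k)&\ge\sum_j\mu_j\min(|\tau_k-u_j|,\tau_k,1-\tau_k)\,|E_{jk}|.\end{aligned} \tag{S.1}$$

**Lemma 4.** *Put $\Delta_k=|E_{k-1,k}|+|E_{kk}|+2\sum_{j\ne k-1,k}|E_{jk}|$. Every rank-$r$ fit with $r<K$ has $\max_k\Delta_k\ge1/2$ and $\sum_k\Delta_k\ge K-r$.*

*Proof.* For $1\le j,k\le K$, let
$$W_{jk}=q_{j-1,k}-q_{jk}=I(j=k)+E_{j-1,k}-E_{jk}.$$
The intercepts cancel, so the rows of $W$ lie in the row space of $\mathbf B$ and $\operatorname{rank}(W)\le r$. Both $1-W_{kk}$ and $\sum_{j\ne k}|W_{jk}|$ are at most $\Delta_k$. If all $\Delta_k<1/2$, then $W$ is strictly diagonally dominant and hence nonsingular. This proves the first claim.

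For the second, let $b_k=\max(1,\sum_j|W_{jk}|)$. Lemma 2 gives $\sum_k|W_{kk}|/b_k\le r$. Whether $b_k=1$ or $b_k>1$, we have $1-|W_{kk}|/b_k\le\Delta_k$. Now sum over $k$. $\square$

### S3. Proof of Theorem 1(ii) and (iii)

Keep $\sigma$ and $\kappa$ from S1, and put $C=\sqrt R\,s/(1-s)$. For $j,k=1,\dots,r+1$, define levels and lines by
$$\frac{\tau_k}{1-\tau_k}=C\,\frac{\cosh\{(k-1)\sigma\}}{\cosh\{(r+1-k)\sigma\}}, \tag{S.2}$$
$$\ell_j(\tau)=\frac{\tau\sinh\{(r+1-j)\sigma\}+C(1-\tau)\sinh\{(j-1)\sigma\}}{\sinh(r\sigma)}.$$
The levels increase from $s$ to $t$. With $M_k=\tau_k/\cosh\{(k-1)\sigma\}$,
$$\ell_j(\tau_k)=M_k\cosh\{(k-j)\sigma\}. \tag{S.3}$$
Indeed, both sides are linear combinations of $e^{j\sigma}$ and $e^{-j\sigma}$, and they agree at $j=1$ and $j=r+1$.

(ii) Apply Lemma 3 with $\Lambda>\kappa\max_kM_k$ as well. Then $nm(\tau_k)=M_k$. Suppose that a rank-$r$ fit has all loss ratios below $\kappa$. Rescaling its columns as in Lemma 3(b) gives a singular square matrix $W$ with column sums one.

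Let $P_k$ and $\nu_k$ be the sums of the positive and negative parts of the off-diagonal entries in column $k$. By (S.3),
$$1+\frac{\cosh\sigma-1}{2}=\kappa>\sum_j(W_{jk})_+\cosh\{(k-j)\sigma\}\ge1+(\cosh\sigma-1)P_k.$$
Thus $P_k<1/2$, and $W_{kk}=1-P_k+\nu_k>P_k+\nu_k$. So $W$ is strictly diagonally dominant, a contradiction. Together with (i), this proves equality.

(iii) By (S.3), for $j=1,\dots,r$ we can write $\ell_{j+1}(\tau)-\ell_j(\tau)=\mu_j(u_j-\tau)$, with $\tau_j<u_j<\tau_{j+1}$. The definition of $\ell_j$ shows that $\mu_j\ge\sigma/\sinh(r\sigma)\ge\sigma/\sqrt R$. Use these values in the layout of S2, with $K=r+1$ and $\mu_0=\mu_K=1$.

Summing the differences at $\tau=1$ gives $\sum_{j=1}^r\mu_j(1-u_j)=1$. Hence (S.1) yields
$$m(\tau_k)=\tau_k+\sum_{j=1}^{k-1}\mu_j(u_j-\tau_k)=\ell_k(\tau_k)=M_k.$$
For $1\le j\le r$, (S.3) shows that $\mu_j|\tau_k-u_j|$ equals $M_k(\cosh\sigma-1)$ when $j\in\{k-1,k\}$, and is at least three times as large otherwise. Also $M_k\le1$, and $\sigma\to0$ as $r\to\infty$. So for large $r$,
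$$\mu_j\min(s,1-t)\ge2M_k(\cosh\sigma-1)\quad\text{for all }j=0,\dots,K.$$
By (S.1), the loss ratio at level $\tau_k$ is at least $1+(\cosh\sigma-1)\Delta_k$. By Lemma 4, this is at least $\kappa$ for some $k$. $\square$

### S4. Proof of Theorem 2

**Step 1: condition (3.1) suffices.** On the lattice $\{0,1/2,1,\dots,N\}$, the concave function $x\mapsto m(x/N)$ is a nonnegative affine function plus a nonnegative combination of the tents
$$G_u(x)=\min(x,u)-xu/N,\qquad u=1/2,1,\dots,N-1/2.$$
Direct summation gives $\sum_{k=1}^KG_u(k)=g(u)$.

Fusing a block $C$ of indices replaces each $k\in C$ by the block mean $\bar k$, which lies on the lattice. This leaves the sum of an affine function unchanged. For a tent, the increase is
$$\begin{aligned}|C|G_u(\bar k)-\sum_{k\in C}G_u(k)&=\min\Big\{\sum_{k\in C}(k-u)_+,\sum_{k\in C}(u-k)_+\Big\}\\&=\sum_d\frac d2\,I(u-d/2\in C,\ u+d/2\in C),\end{aligned} \tag{S.4}$$
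where $d$ runs over the positive integers with the parity of $2u$.

We choose the blocks by systematic sampling (Madow; 1949). Lay half-open intervals of lengths $p_j=\omega\{\varepsilon g(j+1/2)\}$, $j=1,\dots,K-1$, end to end. With $U$ uniform on $[0,1)$, cut between $j$ and $j+1$ if the $j$th interval meets $U+\mathbb Z$. By (3.1), there are at most $r$ blocks.

Indices $k<l$ share a block with probability $(1-\sum_{j=k}^{l-1}p_j)_+$. The function $x\mapsto\omega\{\varepsilon g(x)\}$ is convex, so
$$\sum_{j=k}^{l-1}p_j\ge(l-k)\,\omega\{\varepsilon g((k+l)/2)\}.$$
Thus, with $z=\varepsilon g(u)$, the expected sum of (S.4) over all blocks is at most
$$\sum_d\frac d2\{1-d\,\omega(z)\}_+.$$
At a knot $z=i(i+1)/6$, where $\omega(z)=1/(2i+1)$, this sum equals $z$ for either parity. Between knots it is convex in $z$. It is therefore at most $z=\varepsilon g(u)$.

Combining the tents, the expected increase in total loss is at most $\varepsilon\sum_km(\tau_k)$. Some partition does at least as well as the expectation.

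**Step 2: the constant $8/9$.** For $u=j+1/2$,
$$g(u)=u(N-u)/2-1/8\ge(u-1)(K-u)/2.$$
The midpoint rule underestimates the integral of a convex function. Hence the left side of (3.1) is at most
$$\int_1^K\omega\{\varepsilon(x-1)(K-x)/2\}\,dx=\frac{\Psi\{\varepsilon(K-1)^2\}}{\sqrt\varepsilon}, \tag{S.5}$$
where $\Psi(A)=\sqrt A\int_0^1\omega\{A\tau(1-\tau)/2\}\,d\tau$. The next lemma completes the proof of (i).

**Lemma 5.** *For all $A>0$, $\Psi(A)\le\sqrt8/3$. Moreover, $\limsup_{A\to\infty}\Psi(A)\le\pi/\sqrt{12}$.*

*Proof.* On its $i$th piece, $[i(i-1)/6,\,i(i+1)/6]$, we have $\omega(z)=(3i^2-6z)/\{i(4i^2-1)\}$.

*Case $A\le8/3$.* Only the first piece occurs, and $\Psi(A)=\sqrt A(1-A/6)$. Its maximum is $\sqrt8/3$, at $A=2$.

*Case $8/3\le A\le8$.* On $[0,1]$, $\omega(z)=2/5-z/5+(9/5)(1/3-z)_+$. Let $b\le1/2$ solve $b(1-b)=2/(3A)$. Using $3-4b\le(1-b)^2\{3+4b(1-b)\}$, we obtain
$$\int_0^1\{1/3-A\tau(1-\tau)/2\}_+\,d\tau=\frac{Ab^2(3-4b)}6\le\frac2{27A}\Big(3+\frac8{3A}\Big).$$
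With $y=\sqrt A$, it follows that
$$\Psi(A)\le\Phi(y)=\frac{2y}5-\frac{y^3}{60}+\frac2{5y}+\frac{16}{45y^3}.$$
At $y=\sqrt{8/3}$, $2$ and $\sqrt8$, we have $\Phi<0.912$. Consecutive points are less than $0.83$ apart, and $\Phi''>-0.3$ between them. Hence $\Phi<0.912+0.3(0.83)^2/8<0.94<\sqrt8/3$.

*Case $A\ge8$.* Put $\xi=\sqrt{3A}\ge\sqrt{24}$ and $h(x)=x\,\omega(x^2/24)$. Substituting $\tau=(1-\cos\phi)/2$ gives
$$\sqrt3\,\Psi(A)=\int_0^{\pi/2}h(\xi\sin\phi)\,d\phi=\int_0^\xi\frac{h(x)\,dx}{\sqrt{\xi^2-x^2}}. \tag{S.6}$$
On the $i$th piece,
$$h(x)=\frac{4i^2}{4i^2-1}-\frac{(x-2i)^2(x+4i)}{4i(4i^2-1)}.$$
Let $c=1.039$. We show that $h-c$ has a negative integral against the weight $(\xi^2-x^2)^{-1/2}$.

- On $[0,c]$, $h\le x$ and the weight is at least $1/\xi$. The contribution is at most $-c^2/(2\xi)<-0.53/\xi$.
- On $[c,\sqrt8]$, $h-c\le0.295-5(x-2)^2/12$. The positive part of this parabola has area below $0.34$, and the weight is below $1.225/\xi$. The contribution is below $0.42/\xi$.
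- On $[\sqrt8,\sqrt{24}]$, $h-c\le0.028-(x-4)^2/12$. The positive part has area below $0.022$ and is supported on $x<4.58$, where the weight is below $3/\xi$. The contribution is below $0.07/\xi$.
- Beyond $\sqrt{24}$, $h\le36/35<c$.

Thus $\sqrt3\,\Psi(A)\le c\pi/2<\sqrt{8/3}$.

Finally, $h$ is bounded and $\limsup_{x\to\infty}h(x)\le1$. Fatou's lemma applied to (S.6) gives the last claim. $\square$

**Step 3: proof of (ii).** Use the layout of S2 with all $\mu_j=1$ and $u_j=(j+1/2)/N$ for $1\le j<K$. It is realized by a data set with $2N$ observations per group. By (S.1),
$$N\sum_km(\tau_k)=\sum_{j=1}^{K-1}g(j+1/2)=\frac{K(K-1)(K+4)}{12}.$$
In (S.1), the coefficient of $|E_{jk}|$ is at least $1/(2N)$ for $j\in\{k-1,k\}$, and at least $1/N$ otherwise. By Lemma 4, the total excess loss is at least $\sum_k\Delta_k/(2N)\ge(K-r)/(2N)$. This proves (3.2).

Now let $\varepsilon$ be the right side of (3.2), and suppose that $5K/9\le r<K$. Then $K\ge3$. Since $g(j+1/2)\le K(K+2)/8$,
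$$\varepsilon g(j+1/2)\le\frac{3(K-r)(K+2)}{4(K-1)(K+4)}\le\frac13.$$
The last inequality follows from $K-r\le4K/9$ when $K\ge4$, and by direct calculation when $K=3$. On $[0,1/3]$, $\omega(z)=1-2z$. The left side of (3.1) is therefore $(K-1)-(K-r)=r-1$, and Step 1 gives equality in (3.2). $\square$

### S5. Proof of Theorem 3

If $\varepsilon>\pi^2/\{12(r-1)^2\}$, then (S.5) and Lemma 5 show that (3.1) holds for all large $K$. This is the upper bound.

For the lower bound, write $\tau_k=(1-\cos\phi_k)/2$ and $v_k=\sqrt{\tau_k(1-\tau_k)}=\sin(\phi_k)/2$. Let $\ell_j$ be the tangent to $\sqrt{\tau(1-\tau)}$ at $\tau_j$, $j=1,\dots,K$. Then
$$\ell_j(\tau_k)-v_k=\frac{1-\cos(\phi_j-\phi_k)}{2\sin\phi_j}. \tag{S.7}$$
Apply Lemma 3 with $\Lambda>\sum_k\ell_1(\tau_k)$ as well, so that $nm(\tau_k)=v_k$.

It suffices to consider rank-$r$ fits whose total loss is no larger than that of the constant fit $(0,\mathbf e_1)$. Lemma 3(b) turns such a fit into a matrix $W$ of rank at most $r$ with column sums one. With $\nu_k=\sum_j(W_{jk})_-$, the excess $D_k=nL_{\tau_k}(\boldsymbol\theta_k)-v_k$ satisfies
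$$D_k\ge\nu_kv_k+\sum_j(W_{jk})_+\{\ell_j(\tau_k)-v_k\}\ge0. \tag{S.8}$$

Column $k$ of $W$ has $\ell_1$ norm $1+2\nu_k$. By Lemma 2, the numbers $y_j=\max_k|W_{jk}|/(1+2\nu_k)$ sum to at most $r$. For $x>0$, put
$$S_k(x)=\sum_{j:\,|\phi_j-\phi_k|\le x}y_j,\qquad O_k(x)=\sum_{j:\,|\phi_j-\phi_k|>x}(W_{jk})_+.$$
Then $(1+2\nu_k)S_k(x)\ge1+\nu_k-O_k(x)$, and hence
$$\nu_k+O_k(x)\ge1-S_k(x). \tag{S.9}$$

Fix $\delta\in(0,1/2)$, put $\eta=\pi/(2r)$, and consider the $k$ with $\phi_k\in[\delta,\pi-\delta]$. The value of a tangent at $\tau_k$ increases as the point of tangency moves away from $\tau_k$. So by (S.7), for all $r$ exceeding a constant that depends only on $\delta$,
$$\ell_j(\tau_k)-v_k\ge\frac{(1-\delta)\min(|\phi_j-\phi_k|,\eta)^2}{8v_k},\qquad v_k\ge\frac{\eta^2}{8v_k}.$$
Together with (S.8) and (S.9), these give
$$D_k\ge\frac{1-\delta}{8v_k}\int_0^\eta2x\{\nu_k+O_k(x)\}\,dx\ge\frac{1-\delta}{8v_k}\int_0^\eta2x\{1-S_k(x)\}\,dx.$$

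Since $d\tau/d\phi=\sin(\phi)/2$, the measure with masses $1/(Nv_k)$ at these $\phi_k$ converges to Lebesgue measure on $[\delta,\pi-\delta]$ as $K\to\infty$, uniformly over intervals. Hence $\sum_kS_k(x)/(Nv_k)\le2rx+o(1)$, uniformly in $x$ and $W$. It follows that
$$\frac1N\sum_kD_k\ge\frac{1-\delta}8\int_0^\eta2x(\pi-2\delta-2rx)\,dx-o(1)=\frac{1-\delta}8\Big(\frac\pi3-2\delta\Big)\eta^2-o(1).$$
Finally, $N^{-1}\sum_kv_k\to\pi/8$. Therefore, for all large $r$,
$$\liminf_{K\to\infty}\varepsilon_{K,r}\ge(1-\delta)(1-6\delta/\pi)\frac{\pi^2}{12r^2}.$$
Since $\delta$ is arbitrary, the theorem follows. $\square$

### S6. Proof of Proposition 1

Let $\mathbf z$ be the vector of standard normal quantiles at the $K$ levels, and let $c>0$ be smaller than every gap between its entries. Consider the following groups.

- The baseline group $0$ is standard normal.
- Group $j=1,\dots,r$ has a fixed smooth positive density, a finite mean, and quantile vector $\mathbf z+c\mathbf e_j$.
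- Group $r+1$ is $N(\delta^{-2},1)$.

The last group has probability $\delta$, and the others share the remaining probability equally. Then $\sum_km(\tau_k)$ is bounded as $\delta\downarrow0$.

In a one-way layout, (2.3) becomes
$$Q=\sum_j\pi_j\{\boldsymbol\tau-F_j(\mathbf q_j)\}^{\rm T}\mathbf V^{-1}\{\boldsymbol\tau-F_j(\mathbf q_j)\}.$$
Here $\pi_j$ and $\mathbf q_j$ are the probability and fitted vector of group $j$, and its distribution function $F_j$ is applied entrywise. The fit that is exact in groups $0,\dots,r$ and has zero slope for the last group has rank $r$ and $Q=O(\delta)$.

Every fit in the proposition therefore has $Q=O(\delta)$. Its intercept vector tends to $\mathbf z$, and the first $r$ rows of $\mathbf B$ tend to $c\mathbf e_1,\dots,c\mathbf e_r$. For small $\delta$, these rows span the row space of $\mathbf B$. Because $r<K$, that space is at distance at least $1/2$ from $\mathbf 1$.

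The last row of $\mathbf B$ lies in the same space. So $\mathbf q_{r+1}$ is at distance at least $\delta^{-2}/2-o(1)$ from the true quantile vector $\mathbf z+\delta^{-2}\mathbf 1$. The last group then contributes at least a constant multiple of $\delta^{-1}$ to the total check loss. $\square$
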